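# Bayes factors for time-varying conditional heteroscedasticity: a consistency criterion, counterexamples and a repair

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayes factors have been proposed for deciding whether a time-varying GARCH process is integrated. Both hypotheses are then infinite-dimensional and share the same estimation rate, so the usual reason why the smaller true model wins does not apply. We study Gaussian GARCH(1,1) with twice continuously differentiable coefficient curves that satisfy the strict stationarity condition at each time. The priors are dyadic B-spline series, restricted to a compact parameter set, with a separate random resolution for each curve. We find the leading term of the log marginal likelihood and an index $\chi$, computed from the Fisher information, that governs consistency. The Bayes factor is consistent at every null truth with $\chi<1$, and inconsistent at a Baire-generic null truth with $\chi>1$. Both cases occur for the hypothesis of integration. For the hypothesis of constant persistence we exhibit an open set of null truths, containing polynomials, at which the Bayes factor for the wrong model tends to infinity. One restriction on the numbers of knots restores consistency at all the truths considered. The repaired Bayes factor detects one-sided departures from integration at the rate $\sqrt{\log n/n}$, which is optimal up to the logarithm.

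**Keywords:** B-splines, Bayes factor, Integrated GARCH, Marginal likelihood, Model selection, Non-stationary

## 1 Introduction

Volatility estimated from long financial series looks highly persistent, but unmodeled changes in the coefficients can produce the same appearance (Mikosch and Stărică, 2004). Questions about persistence should therefore be posed in a model whose coefficients can move. Karmakar and Roy (2021) built a Bayesian model of this kind. They put a B-spline prior on each curve of a time-varying GARCH (tvGARCH) process and of its integrated version (tviGARCH). In their theory every curve has its own random number of knots. They chose between the two models by a Bayes factor, and suggested developing this into a counterpart of penalized likelihood for time series. This paper asks whether such a Bayes factor selects the right model.

For frequentist estimation of the curves, see Dahlhaus and Subba Rao (2006) and Karmakar, Richter and Wu (2022). The latter give simultaneous bands under a fourth-moment condition, which excludes integration. Truquet (2017) tests the constancy of some coefficients of a time-varying ARCH model. The contraction theorems of Karmakar and Roy do not address model choice, and we do not use them.

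In regular parametric problems the smaller true model wins by the formula of Schwarz (1978). Dass and Lee (2004), Ghosal, Lember and van der Vaart (2008), and McVinish, Rousseau and Mengersen (2009) treat nonparametric alternatives; Chib and Kuffner (2016) give a survey. Jiang and Tokdar (2021) allow a nonparametric null in Gaussian process regression. The arguments for composite nulls exploit a gap between the concentration rates of the two models. Limits of the log Bayes factor divided by $n$ (Chatterjee, Maitra and Bhattacharya, 2017) vanish when both models contain the truth. In our problem two unknown curves compete with three. There is no gap in rates, and constants decide the outcome.

Our contributions are as follows. They hold for the priors of Section 2, under Assumption (A) of Section 3.

1. We prove an infinite-dimensional Schwarz formula with the exact leading constant (Theorem 1).
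2. We identify an index $\chi$ such that $\chi<1$ gives consistency and $\chi>1$ gives generic inconsistency (Theorem 2).
3. We show that both cases arise in tvGARCH. For one hypothesis, failure occurs along the full sequence of sample sizes on an open set of smooth truths (Theorem 3).
4. We give a prior whose Bayes factor is consistent whatever the value of $\chi$, with nearly optimal power against non-integrated tvGARCH (Theorem 4).

The failure has a simple cause. An adaptive prior charges for each curve that it resolves finely. The curve that is flat under the null may imitate the fine detail of both other curves at the price of one. The larger model then gives the shorter description of the data.

Several ideas have antecedents. Our formula is an exact version, for this model, of the index of resolvability of Barron and Cover (1991). In a special case $\chi<1$ becomes the exact recovery condition of Tropp (2004), a relative of the irrepresentable condition of Zhao and Yu (2006). Related effects are the non-uniformity of model selection (Leeb and Pötscher, 2005) and confounding caused by regularization (Hahn et al., 2018). The category argument is in the spirit of Freedman (1965). Our bounds on ratios of conditional variances follow Lee and Hansen (1994) and Lumsdaine (1996).

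Section 2 describes the models and priors, and Section 3 states the results. Section 4 discusses their scope. All proofs are in Section 5.

## 2 Modeling

### 2.1 The tvGARCH model and three hypotheses

Let $\zeta_i$ be independent standard normal variables, let $X_0=\sigma_0=0$, and set
$$X_i=\sigma_i\zeta_i,\qquad \sigma_i^2=\mu(i/n)+a(i/n)X_{i-1}^2+b(i/n)\sigma_{i-1}^2,\qquad 1\le i\le n. \tag{2.1}$$
The triple $(\mu,a,b)$ takes values in a compact rectangle $\Theta\subset(0,\infty)^2\times(0,1)$.

Fix affine coordinates $g=(g_1,g_2,g_3)$ for this triple, with basis vectors $e_1,e_2,e_3$. The null hypothesis $H_0$ is either $g_3\equiv0$, in which case we put $\nu=0$, or "$g_3$ is constant", in which case $\nu=1$. We assume that $H_0$ meets the interior of $\Theta$. The main examples are these.

| Hypothesis | Coordinates | Restriction |
|---|---|---|
| (I) Integration (tviGARCH) | $(\mu,\ a,\ a+b-1)$ | $g_3\equiv0$ |
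| (P) Constant persistence | $(\mu,\ b,\ a+b)$ | $g_3$ constant |
| (B) Constant GARCH coefficient | $(\mu,\ a,\ b)$ | $g_3$ constant |

### 2.2 Priors

Fix a spline order $d\ge4$; cubic splines have $d=4$. For $l\ge0$, let $S_l$ be the splines of order $d$ on $[0,1]$ with simple knots at the multiples of $2^{-l}$. This space has dimension $K_l=2^l+d-1$ and B-spline basis $(B_{l,m})_m$.

The three curves are generated independently. Curve $j$ receives a level $J_j\ge0$ with
$$\Pi(J_j=l)\propto\exp\{-c_1K_l(\log K_l)^{c_2}\},\qquad c_1>0,\quad 0\le c_2\le1 .$$
Its B-spline coefficients are then i.i.d. with a positive, locally Lipschitz density on $\mathbb R$.

The prior $\Pi_1$ is this law conditioned on the coefficient triple staying in $\Theta$. The prior $\Pi_0$ is obtained in the same way, with $g_3$ replaced by zero or by a single random constant. The two curves that are not under test are thus generated identically in both models.

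These are random series priors (Shen and Ghosal, 2015) with the dimension weights of Karmakar and Roy. We differ from those authors in using dyadic knots and in imposing the constraints by conditioning.

With $p_g$ the density of the sample, the Bayes factor against $H_0$ is
$$\mathrm{BF}_n=\frac{\int p_g\,d\Pi_1(g)}{\int p_g\,d\Pi_0(g)}.$$
For (I) we also consider the *one-sided* Bayes factor, in which $\Pi_1$ is further conditioned on $a+b\le1$.

## 3 Large-sample properties

Let $\Theta^\circ$ be the set of interior points of $\Theta$ with $\mathbb E\log(a\zeta_1^2+b)<0$. This is the strict stationarity condition of Nelson (1990), and it holds whenever $a+b\le1$. Write $f$ for the true triple of curves, in the chosen coordinates.

**Assumption (A).** $f\in C^2[0,1]$, and its values lie in $\Theta^\circ$.

A *bounded class* is a set of such truths that is bounded in $C^2$ and has values in a compact subset of $\Theta^\circ$. For an integer $s\ge2$, let $\mathcal H_s$ be the set of $C^s$ truths satisfying (A) and $H_0$, with the $C^s$ topology.

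**Definition.** The Bayes factor is *consistent* at $f$ if it tends in probability to $0$ when $f$ satisfies $H_0$, and to $\infty$ otherwise.

For the stationary GARCH process with parameter $\vartheta=(\mu,a,b)\in\Theta^\circ$, the Fisher information is
$$I(\vartheta)=\tfrac12\mathbb E\,D_iD_i^\top,\qquad D_i=\sigma_i^{-2}\sum_{k\ge0}b^k\,(1,X_{i-k-1}^2,\sigma_{i-k-1}^2)^\top .$$
Express it in the chosen coordinates, and give $L^2([0,1];\mathbb R^3)$ the inner product
$$\langle v,w\rangle=\int_0^1v(u)^\top I(f(u))\,w(u)\,du .$$
The norm $\|\cdot\|$, distances, and the orthogonal projections $\mathsf P_V$ refer to this inner product.

### 3.1 The marginal likelihood

Put $S_{-2}=\{0\}$ and let $S_{-1}$ be the constants. A *model* is a triple $J=(J_1,J_2,J_3)$ with $J_1,J_2\ge0$, and $V_J=S_{J_1}\times S_{J_2}\times S_{J_3}$. It is *null* if $J_3=\nu-2$, and *alternative* if $J_3\ge0$. Define
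$$\mathrm{pen}(l)=\tfrac12K_l\log(n/K_l)+c_1K_l(\log K_l)^{c_2}\qquad(l\ge0),$$
with $\mathrm{pen}(-1)=\frac12\log n$ and $\mathrm{pen}(-2)=0$. Set
$$F(J)=\tfrac n2\,\mathrm{dist}^2(f,V_J)+\mathrm{pen}(J),\qquad \mathrm{pen}(J)=\sum_j\mathrm{pen}(J_j).$$
Let $F_0$ and $F_1$ be the minima of $F$ over the null and alternative models whose three dimensions are at most $\sqrt n$.

**Theorem 1.** *Uniformly over a bounded class,*
$$\log\int (p_g/p_f)\,d\Pi_1(g)=-\{1+o_P(1)\}F_1 .$$
*The same holds for $\Pi_0$ and $F_0$, uniformly over the null truths in the class.*

### 3.2 The criterion for consistency

For $A\subset\{1,2,3\}$, let $\mathsf Q_A$ be the orthogonal projection onto the curves whose coordinates outside $A$ vanish. It acts pointwise in $u$. Call $v$ *horizontal* if $v_3\equiv0$. Define
$$\chi(f)=\sup_{v\ne0\text{ horizontal}}\frac{\|\mathsf Q_3v\|^2}{\Gamma(v)},\qquad \Gamma(v)=\max\Big\{\|\mathsf Q_1v\|^2,\ \|\mathsf Q_2v\|^2,\ \tfrac12\|v\|^2\Big\}.$$
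The numerator is the part of a null perturbation that the tested curve can explain. The denominator is the most that the other curves can explain, per curve used.

**Theorem 2.** *Let (A) hold.*

*(i) If $H_0$ is false, then $\mathrm{BF}_n\to\infty$ in probability.*

*(ii) If $H_0$ is true and $\chi(f)<1$, then*
$$\log \mathrm{BF}_n=-\Big\{\frac{d-\nu}2+o_P(1)\Big\}\log n. \tag{3.1}$$

*(iii) Let $2\le s\le d-2$ and $0<\gamma<1/(2s+1)$. The set $\{f\in\mathcal H_s:\chi(f)>1\}$ is open. For every $f$ in this set outside a meagre subset, $\mathbb P_f(\log\mathrm{BF}_n>n^\gamma)\to1$ along a subsequence.*

Part (ii) needs more than Theorem 1, since $F_0$ and $F_1$ can grow like a power of $n$ while differing by $O(\log n)$.

The index is easy to bound from below. Let $r_{jk}=I_{jk}/\sqrt{I_{jj}I_{kk}}$, and let $\hat e_j$ be $e_j$ scaled to unit Fisher length. Take $v=\hat e_1+\hat e_2$ on a short interval and zero elsewhere. This shows that $\chi(f)>1$ if, at some time,
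$$r_{13}+r_{23}>1+\max(r_{12},0). \tag{3.2}$$
The signs of the $e_j$ may be chosen freely here.

Suppose next that the $r_{jk}$ do not depend on time, and write $\mathsf Q_{12}\hat e_3=x_1\hat e_1+x_2\hat e_2$. Minkowski's inequality gives $\chi\le(|x_1|+|x_2|)^2$, and the same $v$ gives equality when $x_1,x_2,r_{12}\ge0$. In that case $\chi<1$ is Tropp's condition.

### 3.3 The three hypotheses

**Theorem 3.** *All truths below satisfy (A) and the hypothesis concerned.*

*(a) Hypothesis (P). For each $b\in(0,1)$ there is $a_*>0$ with the following property. Let $0<a\le a_*$ and $(\mu,a,b)\in\Theta^\circ$. Every neighborhood of this constant truth in $\mathcal H_d$ contains a nonempty open set, which includes polynomial curves of degree $d$, on which*
$$\mathbb P_f\big(\log\mathrm{BF}_n>n^{1/(2d+1)}\big)\to1\qquad(n\to\infty).$$

*(b) Hypothesis (B). For each $\eta\in(0,1)$ there is $a_*>0$ such that $\chi(f)>1$ whenever $b\ge\eta$ and $a(u)\le\min\{a_*,(1-\eta)(1-b)\}$ for some $u$.*

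*(c) Hypothesis (I). There are $0<a_1<a_2<1$ such that $\chi(f)<1$ if $\sup a\le a_1$, and $\chi(f)>1$ if $\sup a\ge a_2$. In a neighborhood of each constant truth with $a\ge a_2$, the generic failure in Theorem 2(iii) also holds for the one-sided Bayes factor.*

With cubic splines, part (a) gives quartic coefficient curves of exactly constant persistence for which the Bayes factor against constant persistence exceeds $\exp(n^{1/9})$, with probability tending to one.

### 3.4 A consistent Bayes factor

Let $\mathrm{BF}_n^*$ be the Bayes factor obtained when $\Pi_1$ is also conditioned on
$$J_3\le\max(J_1,J_2). \tag{3.3}$$
Thus the tested curve may not be finer than both of the others. This at most doubles $F_1$, because $J_1$ can be raised to $J_3$.

**Theorem 4.** *(i) In any coordinates, $\mathrm{BF}_n^*$ is consistent at every truth satisfying (A). Under $H_0$ it obeys (3.1).*

*(ii) For hypothesis (I), the one-sided version of $\mathrm{BF}_n^*$ tends to zero in probability at every tviGARCH truth satisfying (A). For each bounded class there is $C_*$ such that it tends to infinity in probability, uniformly over the truths in the class with*
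$$a+b\le1,\qquad \int_0^1\{1-a(u)-b(u)\}\,du\ge C_*\sqrt{\log n/n}.$$
*No test has nontrivial asymptotic power at separation $o(n^{-1/2})$, even among constant curves.*

## 4 Discussion and Conclusion

Giving each curve its own resolution is natural for estimation, but it can invalidate model choice. The failure needs neither misspecification nor rough curves. Small ARCH coefficients are the usual case in financial data. In that limit the test of integration is consistent, while the two tests of constancy can fail. Restriction (3.3) removes the problem without any knowledge of the Fisher information.

The proofs of Theorems 1, 2 and 4(i) use (2.1) only through Proposition 1 and the last assertion of Lemma 1. They therefore apply to any model with three curves that has those properties.

The case $\chi=1$ remains undecided, and the thresholds in Theorem 3 are not computed. The proofs use nested spline spaces and Gaussian innovations. The results are asymptotic and concern random numbers of knots, so they do not assess the numerical Bayes factors that Karmakar and Roy obtained with fixed knots.

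## 5 Proof of Theorems

### 5.1 General proof strategy

The proof has three parts.

1. *Likelihood.* We replace the log likelihood by a quadratic, with error $o_P(1)$.
2. *Exchange.* We bound the gain from the tested curve by the gain from spending its knots on the other curves.
3. *Geometry.* We construct truths for which this exchange fails, and evaluate the Fisher information in the cases of Theorem 3.

Write $h_i=\sigma_i^2$, $\xi_i=\zeta_i^2-1$, $u_i=i/n$ and $\ell(g)=\log(p_g/p_f)$. Let $h_i(g)$ be the variance computed from the data with curves $g$, and let $\mathcal F_i=\sigma(\zeta_j:j\le i)$. The unweighted norm on $L^2[0,1]$ is $\|\cdot\|_2$. The positive constants $c,C$ may change from line to line. Choose a level $L$ and numbers $\Lambda,\epsilon$ with
$$\Lambda=n^{1/5}\log^2n,\qquad K:=K_L\asymp n^{1/5}\log^3n,\qquad n\epsilon^2=n^{1/5}\log^5n .$$

We use three standard facts about splines (Schumaker, 2007).

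- For $1\le p\le\infty$, $\|\sum_m\theta_mB_{l,m}\|_p\asymp2^{-l/p}|\theta|_p$.
- For $w\in S_l$, $\|w\|_\infty\le C2^{l/2}\|w\|_2$ and $\|w'\|_\infty\le C2^{3l/2}\|w\|_2$.
- If $w\in C^s$ with $2\le s\le d$, some element of $S_l$ approximates $w$ uniformly within $C2^{-sl}\|w\|_{C^s}$, and its derivative approximates $w'$ within $C2^{-(s-1)l}\|w\|_{C^s}$.

Let $\mathsf E_l$ be the unweighted projection onto $S_l$. Suppose $\rho$ is Hölder continuous of order $3/4$, and take $x_m$ in the support of $B_{l,m}$. Then
$$\Big|\rho\sum\theta_mB_{l,m}-\sum\rho(x_m)\theta_mB_{l,m}\Big|\le C2^{-3l/4}\sum|\theta_m|B_{l,m}. \tag{5.1}$$
This bounds the operator $(1-\mathsf E_l)\rho\mathsf E_l$ and its adjoint. Hence, in operator norm on $L^2$,
$$\|\rho\mathsf E_l-\mathsf E_l\rho\|_{\rm op}\le C2^{-3l/4}. \tag{5.2}$$

### 5.2 The likelihood

In this subsection we use the coordinates $(\mu,a,b)$, and write $\mu_i,a_i,b_i$ for the true values at time $i$. All estimates are uniform over a bounded class. Put
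$$w_{ik}=b_i\cdots b_{i-k+1}\,(1,X_{i-k-1}^2,h_{i-k-1})^\top/h_i,\qquad D_i=\sum_{k\ge0}w_{ik},$$
where the sum stops at the start of the recursion. We have $|(1,X_{j-1}^2,h_{j-1})|\le Ch_j$ and $b_jh_{j-1}/h_j\le(1+c\zeta_{j-1}^2)^{-1}$. Therefore
$$|w_{ik}|\le C\prod_{j=1}^k(1+c\zeta_{i-j}^2)^{-1}, \tag{5.3}$$
and every moment of $w_{ik}$ decays geometrically in $k$.

**Lemma 1.** *Consider recursions with coefficients in a compact subset of $\Theta^\circ$, started from zero or in the infinite past. There are $\tau,\varrho\in(0,1)$ such that $\mathbb Eh_i^\tau\le C$ and the following holds. Suppose two recursions share their innovations at times $i-2m,\dots,i$, and their coefficients differ by at most $t\le1/m$ at those times. Then*
$$\|D_i-D_i'\|_{L^4}+\|1/h_i-1/h_i'\|_{L^4}\le C(mt+\varrho^m).$$
*The information $I$ is positive definite and locally Hölder continuous of order $3/4$.*

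*Proof.* Put $A_j=a_j\zeta_{j-1}^2+b_j$. Since $\mathbb EA_j^\tau=1+\tau\mathbb E\log A_j+O(\tau^2)$, we can choose $\tau$ with $\sup_j\mathbb EA_j^\tau<1$. The recursion $h_j=\mu_j+A_jh_{j-1}$ gives the moment bound.

Iterate the recursion $m$ times, for $i-m\le j\le i$. The remainder $A_j\cdots A_{j-m+1}h_{j-m}$ has a geometrically small moment of order $\tau$. So, for some $\varrho<1$, all these remainders are at most $\varrho^m$ outside an event of probability $C\varrho^m$. Every other term is positive and differs between the two recursions by a factor $1+O(mt)$.

Off the exceptional event, $h_j$ and the entries of $w_{ik}$, $k<m$, therefore differ by factors $1+O(mt+\varrho^m)$. Inequality (5.3) controls the terms with $k\ge m$ and, with Hölder's inequality, the exceptional event. This proves the bound after enlarging $\varrho$.

Taking $m$ to be a large multiple of $\log(1/t)$ gives the Hölder continuity. Finally, suppose $x^\top D_i=0$ a.s. in the stationary process. The identity $h_iD_i=(1,X_{i-1}^2,h_{i-1})^\top+bh_{i-1}D_{i-1}$ gives $x_1+h_{i-1}(x_2\zeta_{i-1}^2+x_3)=0$. Since $h_{i-1}$ is nondegenerate and independent of $\zeta_{i-1}$, this forces $x=0$. ∎

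In particular $\|\cdot\|\asymp\|\cdot\|_2$, and (5.1) and (5.2) apply to the entries of $I(f(u))$ and of $\mathsf Q_A$. Let $\bar f=\mathsf P_{S_L^3}f$.

**Proposition 1.** *There are a random $Z\in S_L^3$ and a random number $z$ with the following properties. Put*
$$\tilde\ell(g)=z+\sqrt n\langle Z,g-f\rangle-\tfrac n2\|g-f\|^2 .$$
*With probability tending to one:*

*(a) $\ell(g)\le-cn\epsilon^2$ for all $g\in S_L^3$ with values in $\Theta$ and $\|g-f\|_2>\epsilon$;*

*(b) $\ell(g)=\tilde\ell(g)+o(1)$, uniformly over $g\in S_L^3$ with $\|g-f\|_2\le\epsilon$;*

*(c) $z^2\le\sqrt{\log n}\,(1+n\|f-\bar f\|^2)$, and $\|\mathsf P_UZ\|^2\le\sqrt{\log n}\,\dim U$ for all $U$ in any prescribed family of at most $\log^7n$ subspaces of $S_L^3$.*

*Proof. A uniform law of large numbers.* Choose $\tilde f\in S_L^3$ with $\|f-\tilde f\|_\infty\le CK^{-2}$ and $\|(f-\tilde f)'\|_\infty\le C/K$. Let $(\phi_\alpha)$ consist of an $L^2$-orthonormal basis of $S_L^3$ together with $(f-\tilde f)/\epsilon$. Pointwise, $\sum|\phi_\alpha|^2\le CK$ and $\sum|\phi_\alpha'|^2\le CK^3$.

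Let $m=\lceil\log^2n\rceil$. Let $\Xi_i$ be either $D_iD_i^\top$, or the identity matrix times a Lipschitz function of $1/h_{i-2}$, $i\ge3$. By Lemma 1 with $t=0$, $\Xi_i$ is within $O(1/n)$ in $L^2$ of a function of $\zeta_{i-3m},\dots,\zeta_i$. The matrix with entries $\phi_\alpha(u_i)^\top\Xi_i\phi_{\alpha'}(u_i)$ has Hilbert–Schmidt norm at most $CK|\Xi_i|$. The second moment of a sum of $3m$-dependent matrices then gives
$$\sup_{v=\sum t_\alpha\phi_\alpha,\ |t|\le1}\Big|\sum_iv(u_i)^\top(\Xi_i-\mathbb E\Xi_i)v(u_i)\Big|=O_P(K\sqrt{nm}). \tag{5.4}$$

*Part (a).* Fix $g$. Let $e^{-H_i}$ be the Hellinger affinity of $N(0,h_i(g))$ and $N(0,h_i)$. Successive conditioning gives $\mathbb E\exp\{\ell(g)/2+\sum H_i\}=1$. With $v=g-f$, and $b_i^g$ the third coordinate of $g(u_i)$,
$$h_i(g)-h_i-b_i^g\{h_{i-1}(g)-h_{i-1}\}=v(u_i)^\top(1,X_{i-1}^2,h_{i-1})^\top=:N_i. \tag{5.5}$$

Fix $M$ so large that $\mathbb E(1/h_i-1/M)_+\ge c$ for all $i$. For $i\ge3$, put
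$$\Upsilon_i=c_0N_i^2\,\mathbf 1\{h_{i-2}\le M,\ |\zeta_{i-2}|\le1,\ |\zeta_{i-1}|\le1\}.$$
On this event $N_i$, $h_i$ and $h_{i-1}$ are bounded, and $H_j\ge c\min\{1,(h_j(g)-h_j)^2\}$ for $j=i-1,i$. For small $c_0$, (5.5) therefore gives $\Upsilon_i\le\min(1,H_i+H_{i-1})$.

Given $\mathcal F_{i-3}$, and when $h_{i-2}\le M$, the variable $N_i$ is a polynomial in $(\zeta_{i-2}^2,\zeta_{i-1}^2)$ whose coefficient vector has norm at least $c|v(u_i)|$. Equivalence of norms in finite dimensions yields
$$\mathbb E(\Upsilon_i\mid\mathcal F_{i-3})\ge c|v(u_i)|^2(1/h_{i-2}-1/M)_+ .$$
Since $e^{-x}\le1-x/2$ on $[0,1]$, the variable $\exp\sum\{\frac12\mathbb E(\Upsilon_i\mid\mathcal F_{i-3})-\Upsilon_i\}$ has mean at most one when $i$ runs over either parity class.

Take a net of the splines in (a), with uniform mesh $n^{-C'}$ and at most $e^{CK\log n}$ points. Markov's inequality and a union bound show that, with probability tending to one,
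$$\ell(g)\le-c\sum_{i\ge3}|v(u_i)|^2(1/h_{i-2}-1/M)_++CK\log n$$
on the net. By Lemma 1, $\max X_i^2$ is at most a fixed power of $n$ with probability tending to one. So is the Lipschitz constant of $\ell$, because $b$ is bounded away from one. For large $C'$ the inequality therefore extends to all $g$.

Replace $v$ by $g-\tilde f$, at a cost $CnK^{-4}\le CK$, and apply (5.4). This gives $\ell(g)\le-cn\|g-f\|_2^2+CK\log n$, which proves (a).

*Part (b).* Now $v=g-f=\epsilon\sum t_\alpha\phi_\alpha$ with $|t|\le C$. Hence $\|v\|_\infty\le n^{-3/10+o(1)}$ and $\|v'\|_\infty\le1$. Iterating (5.5) gives, for $0\le x\le1$,
$$\frac{h_i(f+xv)}{h_i}=1+x\sum_kv(u_{i-k})^\top w_{ik}\prod_{0\le j<k}\Big(1+x\frac{v_3(u_{i-j})}{b_{i-j}}\Big). \tag{5.6}$$
Put $\bar v_i=|v(u_i)|+1/n$, so that $|v(u_{i-k})|\le(k+1)\bar v_i$. For $1\le j\le3$, the $j$th derivative of (5.6) is at most $\Omega_i\bar v_i^{\,j}$ in absolute value, where
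$$\Omega_i=C\sum_k(k+1)^6(1+n^{-1/4})^k|w_{ik}| .$$
Each moment of $\Omega_i$ is bounded for large $n$. So $\max_i(\Omega_i+\zeta_i^2)\le n^{1/100}$ with probability tending to one. The ratios (5.6) then lie in $[1/2,2]$, and the third derivative of $\ell(f+xv)$ is at most
$$Cn^{4/100}\sum_i\bar v_i^3\le n^{4/100-1/10+o(1)}\to0 .$$

Let $\dot\lambda_i(v)$ and $\ddot\lambda_i(v)$ be the first two derivatives of $\log h_i(f+xv)$ at zero. The corresponding derivatives of $\ell$ are
$$\sqrt n\,W(v):=\tfrac12\sum\xi_i\dot\lambda_i(v)\quad\text{and}\quad-\tfrac12\sum\dot\lambda_i(v)^2+\tfrac12\sum\xi_i\{\ddot\lambda_i(v)-\dot\lambda_i(v)^2\}.$$
The last sum is a martingale with values in quadratic forms. By (5.3) and (5.6), the matrix of each increment in the system $(\phi_\alpha)$ has Hilbert–Schmidt norm $O(K)$ in $L^2$. That sum is therefore $O_P(\epsilon^2K\sqrt n)=o_P(1)$, uniformly in $v$.

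Next, $|\dot\lambda_i(v)-v(u_i)^\top D_i|\le\Omega_i/n$. By Lemma 1, $\mathbb ED_iD_i^\top=2I(f(u_i))+O(m^2/n)$ for $i>2m$, and the earlier indices contribute $o_P(1)$. So (5.4) and a Riemann sum give $\frac12\sum\dot\lambda_i(v)^2=n\|v\|^2+o_P(1)$.

Let $Z$ represent the linear functional $W$ on $S_L^3$, and put $z=\sqrt nW(\bar f-f)$. Taylor's formula now gives (b).

*Part (c).* Burkholder's inequality and (5.3) give, for $p\ge2$,
$$\|W(v)\|_{L^p}^2\le \frac{C_p}n\sum_i|v(u_i)|^2\le C_p'\big(\|v\|^2+\|v'\|_\infty^2/n^2\big).$$
Since $\|(\bar f-f)'\|_\infty\le CK^{3/2}=o(\sqrt n)$, the bound on $z$ follows. For splines the right side is at most $C\|v\|^2$. Thus $\|\mathsf P_UZ\|^2$ has $L^{16}$ norm at most $C\dim U$. Each bound in (c) fails with probability $O(\log^{-8}n)$, and a union bound completes the proof. ∎

### 5.3 Proof of Theorem 1

We return to the chosen coordinates and write $\mathsf P_J=\mathsf P_{V_J}$. Models with a level above $L$ have prior mass at most $e^{-cK}$. Since $\mathbb Ee^{\ell(g)}=1$, they contribute at most $e^{-3\Lambda}$ to $\int e^\ell d\Pi$, with probability tending to one.

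From now on we work on this event and on the event of Proposition 1, and all levels are at most $L$ unless stated otherwise. The family in (c) consists of the spaces $V_J$, the orthogonal differences of nested pairs of them, and the lines spanned by $\bar f-\mathsf P_Jf$.

The conditioning in each prior multiplies it by a constant, which we ignore. On the ball $\|g-f\|_2\le\epsilon$, the constraint $g\in\Theta$ holds automatically. The coefficient vectors in the ball are uniformly bounded and have $\ell_1$-diameter $O(K\epsilon)=o(1)$. So the prior density of model $J$ on the ball, including the probability of its levels, is $\{1+o(1)\}\varpi_J$. Here $\varpi_J=\prod_j\varpi_{j,J_j}$ and
$$\varpi_{j,l}=\exp\{-c_1K_l(\log K_l)^{c_2}+O(K_l)\},$$
with a factor of order one when $l<0$. If $S_l$ has no element within $\epsilon$ of $f_j$, we take the $O(K_l)$ term to be zero.

Off the ball we have (a), and (c) gives $\tilde\ell(g)\le-\frac n4\|g-f\|^2$. Hence, for every Borel set $B\subset V_J$, the contribution of $B$ in model $J$ to $\int e^\ell d\Pi$ is
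$$\{1+o(1)\}\,\varpi_J\int_Be^{\tilde\ell}\,d\theta+O(e^{-3\Lambda}), \tag{5.7}$$
where $d\theta$ is Lebesgue measure on the coefficients.

Define $\Phi(J)$ by $e^{-\Phi(J)}=\varpi_J\int_{V_J}e^{\tilde\ell}d\theta$. Gaussian integration gives
$$\Phi(J)=-\max_{V_J}\tilde\ell+\mathrm{pen}(J)+R(J).$$
The Gram matrix of the rescaled basis $\sqrt{K_l}B_{l,m}e_j$ has its eigenvalues in $[c,C]$, and so do its Schur complements. Thus $|R(J)|\le C\dim V_J$. Moreover, $|R(J)-R(J')|$ is at most $C$ times the total dimension of the factors in which $J$ and $J'$ differ.

Put $y=\sqrt nf$ and $Y=y+Z$. Up to a constant, $\tilde\ell(g)=-\frac12\|Y-\sqrt ng\|^2$. Suppose $V_J\subset V_{J'}$, and the levels that differ are at most $l$, where $l\ge0$. Then
$$\begin{aligned}&\Phi(J')-\Phi(J)=\mathrm{pen}(J')-\mathrm{pen}(J)-\tfrac12\|(\mathsf P_{J'}-\mathsf P_J)Y\|^2+O(2^l),\\&\|(\mathsf P_{J'}-\mathsf P_J)Z\|^2=o(2^l\log n).\end{aligned} \tag{5.8}$$

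For $g\in V_J$, split $g-f$ into the orthogonal pieces $g-\mathsf P_Jf$, $\mathsf P_Jf-\bar f$ and $\bar f-f$. Since $\mathrm{pen}(J)\asymp\dim V_J\log n$, part (c) gives
$$\tilde\ell(g)=-\tfrac n2\|g-f\|^2+o\big(n\|g-f\|^2+\mathrm{pen}(J)\big). \tag{5.9}$$
Consequently $\Phi(J)=\{1+o(1)\}F(J)$, uniformly in $J$.

Taking $2^l\asymp n^{1/5}$ for every free curve shows that $F_1\le Cn^{1/5}\log n=o(\Lambda)$. The same holds for $F_0$ under $H_0$. There are $O(\log^3n)$ models, and each has $F(J)\ge c\log n$. Summing (5.7) over the models proves the theorem. ∎

We also record a bound for one-sided priors. Let $J$ be an alternative model allowed by the prior. Let $g\in V_J$ satisfy $g_3\le0$ and $T:=\frac n2\|g-f\|^2+\mathrm{pen}(J)\le\Lambda$. Integrate over the box in which each coefficient of $g_j$ is lowered by at most $\sqrt{K_{J_j}/n}$. By (5.7) and (5.9), the one-sided prior satisfies
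$$\int e^\ell d\Pi\ge e^{-\{1+o(1)\}T}. \tag{5.10}$$

### 5.4 Proof of Theorem 2

If $H_0$ is false, then $F(J)\ge cn$ for every null model. By (5.7), $\int e^\ell d\Pi_0\le e^{-2\Lambda}$. Since $F_1=o(\Lambda)$, part (i) follows.

#### 5.4.1 Three facts about projections

**Lemma 2.** *Let $x$ have nonzero coordinates only in a nonempty set $A$. Given levels $J_j\ge0$ for $j\in A$, put*
$$l_0=\min_{j\in A}J_j,\qquad U_l=\sum_{j\in A}S_{\max(J_j,l)}e_j,\qquad U=U_{l_0},\qquad U^*=U+S_{l_0}^3 .$$
*Then*
$$\|(\mathsf P_{U^*}-\mathsf P_U)x\|\le C\sum_{l=l_0}^\infty2^{-3l/4}\|(\mathsf P_{U_{l+1}}-\mathsf P_U)x\| .$$

*Proof.* Let $w\in U^*$, and let $w^\circ$ retain its coordinates outside $A$. Then $w-w^\circ\in U$, so
$$\langle x-\mathsf P_Ux,w\rangle=\langle x-\mathsf P_Ux,\mathsf Q_Aw^\circ\rangle=\sum_{l\ge l_0}\langle(\mathsf P_{U_{l+1}}-\mathsf P_{U_l})x,\mathsf Q_Aw^\circ\rangle .$$
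The $l$th increment is orthogonal to $U_l$. Since $w^\circ\in S_l^3$, (5.2) gives $\mathrm{dist}(\mathsf Q_Aw^\circ,U_l)\le C2^{-3l/4}\|w\|$. Take the supremum over unit vectors $w$. ∎

**Lemma 3.** *There is $\bar\rho<1$ with the following property. If $U$ is a finite-dimensional horizontal space and $v\perp U$ is horizontal, then $\|\mathsf P_{U+S_le_3}v\|^2\le\bar\rho\|v\|^2$ for all $l$.*

*Proof.* An element of $U+S_le_3$ orthogonal to $U$ has the form $w=(1-\mathsf P_U)(\varphi e_3)$. It satisfies $\|w\|\le C\|\varphi\|_2$ and $\|(1-\mathsf Q_{12})w\|\ge c\|\varphi\|_2$. Thus $\|\mathsf Q_{12}w\|^2\le\bar\rho\|w\|^2$ for a fixed $\bar\rho<1$. Finally, $\langle v,w\rangle=\langle v,\mathsf Q_{12}w\rangle$. ∎

**Lemma 4.** *Let $k>l\to\infty$. Let $\mathcal W$ be the range of $\mathsf E_k-\mathsf E_l$, and put $\mathcal W_A=\sum_{j\in A}\mathcal We_j$. Suppose $U\subset S_l^3$, $v'\in S_l^3$, $v''\in S_k^3$ and $\|\mathsf E_lv''\|\le o(1)\|v''\|$. Then*
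$$\|\mathsf P_{U+\mathcal W_A}(v'+v'')\|^2=\|\mathsf P_Uv'\|^2+\|\mathsf Q_Av''\|^2+o(\|v'\|^2+\|v''\|^2).$$

*Proof.* By (5.2), unit vectors in $S_l^3$ and in $\mathcal W^3$ have inner product $o(1)$. Hence $\mathsf P_{U+\mathcal W_A}=\mathsf P_U+\mathsf P_{\mathcal W_A}+o(1)$, and the cross terms are negligible. By (5.2) at levels $l$ and $k$, $\mathsf Q_Av''$ is within $o(\|v''\|)$ of $\mathcal W_A$. Since $\mathcal W_A$ lies in the range of $\mathsf Q_A$, we get $\mathsf P_{\mathcal W_A}v''=\mathsf Q_Av''+o(\|v''\|)$. ∎

#### 5.4.2 Consistency when $\chi<1$

Here $f$ is a fixed null truth. After subtracting a constant from the third coordinate, we may assume $f_3=0$. Let $\Phi_*$ be the minimum of $\Phi(J_1,J_2,-2)$. We claim that
$$\Phi(J)\ge\Phi_*+\{d/2-o(1)\}\log n \tag{5.11}$$
uniformly over alternative models with $F(J)\le\Lambda$.

The claim implies (3.1). By (5.8), the best null model has $\Phi\le\Phi_*+\frac\nu2\log n+C$. Changing its third level to $0$ increases $\Phi$ by at most $\frac{d-\nu}2\log n+C$. Models with $F(J)>\Lambda$ are negligible, and summation over models contributes $O(\log\log n)$.

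To prove the claim, consider any sequence of outcomes in our events and any sequence of such models. Write $k=J_3$. Passing to a subsequence and relabeling, we may assume that $J_1\ge J_2$, that the order of $k$ and $J_1$ is fixed, and that each level is constant or tends to infinity. Put
$$V=V_J,\qquad V^0=V_{(J_1,J_2,-2)},\qquad \Delta=\Phi(J_1,J_2,-2)-\Phi_*,\qquad E=\Delta+\mathrm{pen}(k).$$
For $V'\supset V^0$, define the *gain* $G(V')=\frac12\|(\mathsf P_{V'}-\mathsf P_{V^0})y\|^2$. By (5.8), it suffices to show that $G(V)=o(E)$ if $k$ is constant, and $G(V)\le(1-c)E$ if $k\to\infty$.

Suppose $V'$ is obtained from $V^0$ by raising some of its first two levels, to values at most $l\le L$, and that this increases the penalty by $\pi'$. The definition of $\Phi_*$ and (5.8) give
$$G(V')\le\Delta+\pi'+o(\Delta+2^l\log n)\le C(\Delta+2^l\log n). \tag{5.12}$$
The final bound also holds for $l>L$, because $\mathrm{dist}^2(y,V^0)\le C\Lambda\le C2^L$. Since $f$ is fixed and $\Lambda=o(n)$, this distance bound also shows that $f_j\in S_{J_j}$ whenever $J_j$ is constant.

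*Case 1: $k$ is constant.* Let $A=\{j\le2:J_j\to\infty\}$. Deleting the coordinates of $y$ outside $A$ changes no gain, so we delete them. If $A$ is empty, $G(V)=0$.

Otherwise use the notation of Lemma 2. For large $n$ we have $U\subset V^0\subset V\subset U^*$. Let $\beta=\|(\mathsf P_{U^*}-\mathsf P_U)y\|$. By (5.12),
$$\|(\mathsf P_{U_{l+1}}-\mathsf P_U)y\|^2\le\beta^2+2G(V^0+U_{l+1})\le\beta^2+C(\Delta+2^l\log n).$$
Lemma 2 now gives $\beta\le C2^{-l_0/4}(\beta+\sqrt E)$. Since $l_0\to\infty$, we get $G(V)\le\beta^2/2=o(E)$.

In the remaining cases $k\to\infty$. Let $V^+=V^0+S_ke_1+S_ke_2$ and $v=(\mathsf P_{V^+}-\mathsf P_{V^0})y$. By (5.12), $\|v\|^2\le CE$. Apply Lemma 2 with $U=V^+$. Then $V\subset U^*$, and (5.12) gives $\|(\mathsf P_{U^*}-\mathsf P_{V^+})y\|=o(\sqrt E)$. Therefore
$$G(V)=\tfrac12\|\mathsf P_Vv\|^2+o(E). \tag{5.13}$$

*Case 2: $k\le J_1$.* At most one level is raised to obtain $V^+$. So $\frac12\|v\|^2\le E+o(E)$ by (5.12). Lemma 3 and (5.13) give $G(V)\le\bar\rho E+o(E)$.

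*Case 3: $k>J_1$.* If $J_1$ is constant, then $y\in V^0$ and $G(V)=0$. Otherwise put $l=J_1\to\infty$ and $H=S_le_1+S_le_2$. Split $v$ as $v'+v''$, where $v'=\mathsf P_Hv$.

Since $\mathsf E_lv''\in H$, we have $\langle v'',\mathsf E_lv''\rangle=0$. With (5.2), this gives $\|\mathsf E_lv''\|\le o(1)\|v''\|$. Apply Lemma 4 with $U=V^0+S_le_3$ and $A=\{3\}$, and then Lemma 3. By (5.13),
$$2G(V)\le\bar\rho\|v'\|^2+\|\mathsf Q_3v''\|^2+o(E)\le\max(\bar\rho,\chi)\{\|v'\|^2+\Gamma(v'')\}+o(E).$$

Raising $(J_1,J_2)$ to $(k,l)$ or to $(l,k)$ costs at most $\mathrm{pen}(k)$. So Lemma 4 with $U=H$, together with (5.12), gives
$$\|v'\|^2+\|\mathsf Q_jv''\|^2\le2E+o(E),\qquad j=1,2 .$$
The costs of raising $(J_1,J_2)$ to $(l,l)$ and to $(k,k)$ add up to at most $2\,\mathrm{pen}(k)$. Averaging these two instances of (5.12) gives
$$\|v'\|^2+\tfrac12\|v''\|^2\le2E+o(E).$$
Thus $\|v'\|^2+\Gamma(v'')\le2E+o(E)$, and $G(V)\le\max(\bar\rho,\chi)E+o(E)$.

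This proves (5.11) and part (ii). The assumption $\chi<1$ was used only in Case 3.

#### 5.4.3 Inconsistency when $\chi>1$

The function $\chi$ is a supremum of continuous functions of $f$, so $\{\chi>1\}$ is open. Increasing $\gamma$ if necessary, assume $1/(2d+1)<\gamma<1/(2s+1)$. Fix a $C^\infty$ null truth $f$ with $\chi(f)>1$. Choose a smooth horizontal $v$ with $\Gamma(v)=1$ and $\|\mathsf Q_3v\|^2>1$.

Let $B$ be the cardinal B-spline of order $d$. Let $\psi(x)$ be the multiple of $\sum_m(-1)^mB(2x-m)$ with $\int_0^1\psi^2=1$. It has period one and mean zero. It is orthogonal to every integer translate of $B$, because these translates sum to one.

Put $\psi_l(u)=\psi(2^{l-1}u)\in S_l$. This function is orthogonal to all but a bounded number of the B-splines of level $l-1$. Hence $\|\mathsf E_{l-1}\psi_l\|_2\to0$. Also $\psi_l\to0$ and $\psi_l^2\to1$ weakly.

Choose $2^l\asymp n^\gamma$, and set
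$$P=\mathrm{pen}(l),\qquad t=\sqrt{2P/n},\qquad f^{(n)}=f+t\,\psi_lv .$$
These truths satisfy $H_0$. They converge to $f$ in $C^s$, since $t2^{sl}\to0$. We also have $2^{-dl}=o(t)$. Their Fisher norms agree with that of $f$ up to a factor $1+o(1)$, so we compute with the latter.

*Null models.* Let $g\in V_J$, $A=\{j\le2:J_j\ge l\}$ and $w=\psi_l(1-\mathsf Q_A)v$. The vector $w$ is orthogonal to all curves with coordinates in $A$. By (5.2), its projection onto $S_{l-1}^3$ tends to zero. The coordinates of $f-g$ outside $A$ are within $O(2^{-dl})$ of $S_{l-1}$. Hence
$$\langle f^{(n)}-g,w\rangle=t\|w\|^2+o(\|f^{(n)}-g\|+t).$$
Since $\|w\|^2\to\|v\|^2-\|\mathsf Q_Av\|^2$ and $\|\mathsf Q_Av\|^2\le|A|$, it follows that
$$F(J)\ge P\{\|v\|^2-\|\mathsf Q_Av\|^2+|A|-o(1)\}\ge P\{\|v\|^2-o(1)\}.$$

*An alternative model.* Take $J=(l',l',l)$ with $2^{l'}\asymp n^{1/(2d+1)}$. Then $\mathrm{pen}(l')=o(P)$, and $f$ has a null approximant in $V_J$ with error $o(t)$. Write $\mathsf Q_3v=\beta e_3$. Add to this approximant the spline approximation of $t\beta\psi_le_3$ given by (5.1). The result shows that
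$$F_1\le P\{\|v\|^2-\|\mathsf Q_3v\|^2+1+o(1)\}.$$
Since $P\asymp n^\gamma\log n$, Theorem 1 gives
$$\mathbb P_{f^{(n)}}(\log\mathrm{BF}_n>n^\gamma)\to1. \tag{5.14}$$

For fixed $n$, the law $\mathbb P_f$ is continuous in $f$ in total variation. So the sets
$$O_N=\bigcup_{n\ge N}\{f:\mathbb P_f(\log\mathrm{BF}_n>n^\gamma)>1-1/N\}$$
are open. By (5.14), each is dense in $\{\chi>1\}$. This is an open subset of a Banach space, and $\bigcap_NO_N$ is residual in it. This proves (iii). ∎

### 5.5 Proof of Theorem 3

#### 5.5.1 Fisher information for small $a$, and part (b)

The correlations $r_{jk}$ do not depend on $\mu$. Put $\kappa=a/(1-b)$ and $\phi=a+b$. Let $a\to0$ with $b\ge\eta$ and $\kappa\le1-\eta$, and normalize the stationary process so that $\mathbb Eh=1$. Define
$$U_i=(h_i-1)/\kappa,\qquad \bar U_i=(1-b)\sum_{j\ge0}b^jU_{i-1-j}.$$
Then
$$(1-b)h_iD_i=(1,\ 1+U_i,\ 1+\kappa\bar U_i)^\top,\qquad U_{i+1}=\phi U_i+(1-b)h_i\xi_i. \tag{5.15}$$

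For small $a$ we have $\mathbb E(a\zeta^2+b)^4\le\phi^4+Ca^2<1$, so $h\in L^4$. Burkholder's inequality gives $\|U\|_{L^4}\le C\sqrt{1-b}\,\|h\|_{L^4}$, and hence $\|h-1\|_{L^4}\le C\sqrt a\,\|h\|_{L^4}$. Thus $h\to1$ in $L^4$, and $U,\bar U$ are $O(\sqrt{1-b})$ in $L^4$. From the autoregression in (5.15),
$$\mathbb EU^2\sim\frac{2(1-b)^2}{1-\phi^2},\qquad \frac{\mathbb EU\bar U}{\mathbb EU^2}=\frac{(1-b)\phi}{1-b\phi},\qquad \frac{\mathbb E\bar U^2}{\mathbb EU^2}=\frac{(1-b)(1+b\phi)}{(1+b)(1-b\phi)}.$$
All three second moments are of order $1-b$, and $\mathbb EU\bar U\ge b\,\mathbb E\bar U^2$.

Fisher inner products are computed under the probability measure with density proportional to $h^{-2}$. This density tends to one in probability, and it is bounded because $h\ge1-\kappa$. By the $L^4$ bounds, the variances and covariance of $U,\bar U$ change by factors $1+o(1)$ under this measure, and their means tend to zero.

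Divide $1+U$ and $1+\kappa\bar U$ by their means under the new measure. Let $s_2^2,s_3^2$ be the resulting variances and $s_{23}$ the covariance. Then
$$r_{12}=(1+s_2^2)^{-1/2},\qquad r_{13}=(1+s_3^2)^{-1/2},\qquad r_{23}=(1+s_{23})r_{12}r_{13}.$$
Condition (3.2) is equivalent to
$$s_{23}>\big(1+\sqrt{1+s_2^2}\big)\big(\sqrt{1+s_3^2}-1\big),$$
and so follows from $s_{23}/s_3^2>1+s_2^2/4$.

We have $s_{23}/s_3^2\ge\{1+o(1)\}b/\kappa$ and $s_2^2=O(1-b)$. Every subsequence has a further subsequence on which $\kappa\to0$ or $b\to1$. In either case the required inequality eventually holds. This proves (b).

#### 5.5.2 Part (a)

By (5.15), the three scores in the coordinates of (P) are a common multiple of $1$, $\kappa\bar U-U$ and $1+U$. Fix $b$ and let $a\to0$. Then $\mathbb EU^2\to2(1-b)/(1+b)$ and $\kappa\bar U\to0$.

Let $v$ be the unit vector in the direction of $\mathsf Q_{12}e_3$. It follows that, for some $\eta>0$ depending on $b$ and all small $a$,
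$$1-\|\mathsf Q_jv\|^2\ge\eta\quad(j=1,2),\qquad \delta:=1-\|\mathsf Q_3v\|^2\to0 .$$

Let $f_*$ be the constant truth, and consider $f=f_*+t\,u^dv$ for a fixed small $t>0$. We first compute $F$ with the constant information $I(f_*)$. Put $T_l=\frac n2t^2\|(1-\mathsf E_l)u^d\|_2^2$. Then $T_l\asymp nt^24^{-dl}$. The lower bound follows by rescaling the best polynomial approximation on each knot interval.

With constant information, different spline levels are exactly orthogonal. Let $j\le k$ be the two levels of a null model minimizing $F$. Then
$$F_0\ge T_k+\eta(T_j-T_k)+\mathrm{pen}(j)+\mathrm{pen}(k). \tag{5.16}$$
In particular $F_0\ge\eta T_j+\mathrm{pen}(j)$. Hence $j\to\infty$ and $F_0/n^{1/(2d+1)}\to\infty$. At these levels, $\mathrm{pen}(l+1)/\mathrm{pen}(l)\to2$.

Choose $m_0$ with $T_{l+m_0}\le\eta T_l/2$ for all $l$. The null model with both levels equal to $j+m_0$ gives $F_0\le F_0/2+C\,\mathrm{pen}(j)$. Thus $\mathrm{pen}(j)\ge c_*F_0$ for large $n$, where $c_*>0$ depends only on $\eta$ and $d$.

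For fixed $m$, the alternative model $(k-m,k-m,k)$ and (5.16) give
$$F_1\le T_k+\delta T_{k-m}+\mathrm{pen}(k)+2\,\mathrm{pen}(k-m)\le(1-c_*+C\delta4^{dm}+2^{2-m})F_0 .$$
Choose $m$ large and then $a_*$ small. We obtain $F_1\le(1-c_*/2)F_0$ for all large $n$.

Now fix $a\le a_*$. Consider $f=f_*+t(u^dv+w)$, where $w_3$ is constant and $\|w\|_{C^d}<t'$. Both $v_1$ and $v_2$ are nonzero, so for every model
$$\mathrm{dist}(w,V_J)\le Ct'2^{-d\min(J_1,J_2)}\le Ct'\,\mathrm{dist}(u^dv,V_J).$$
Also $I(f(u))\to I(f_*)$ uniformly as $t\to0$. For small $t$ and $t'$, every true value $F(J)$ is therefore within a factor $1\pm c_*/8$ of the value computed above. Theorem 1 now gives the assertion on this open set. Its center is a polynomial of degree $d$.

#### 5.5.3 Part (c)

Let $b=1-a$. In the stationary process, put $p=\mu/(ah)\in(0,1]$. Let $q$ be $a$ times the third entry of $D$, and set $r=q-1+p$. The scores for $\mu,a,b$ are proportional to $p,1-p,q$. In the coordinates of (I), with the sign of $e_2$ reversed, they are proportional to $p,r,q$. Using a prime for the next time step,
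$$R:=h/h'=\{1+a(\xi+p)\}^{-1},\quad p'=pR,\quad q'=(a+bq)R,\quad r'=(br-a\xi)R,$$
where $\xi$ is independent of $(p,q)$. All moments are finite by (5.3).

*The limit $a\to0$.* For each fixed $k\ge1$, Taylor's formula gives
$$\begin{aligned}\mathbb E(R^k\mid p)&=1-kap+k(k+1)a^2+O(a^2p+a^3),\\ \mathbb E(\log R\mid p)&=-ap+a^2+O(a^2p+a^3).\end{aligned}$$
It also gives $\mathbb E(\xi R^k\mid p)=O(a)$ and $\mathbb E(\xi^2R^2\mid p)=2+O(a)$. By stationarity, $\mathbb E\log R=0$ and $\mathbb Ep^k=\mathbb Ep^kR^k$. Induction yields $\mathbb Ep^k\sim k!\,a^k$.

For small $a$ we have $1-Ca\le b^2\mathbb E(R^2\mid p)\le1-a$. The identity
$$\mathbb Er^2=b^2\,\mathbb Er^2R^2+O(a^2)\,\mathbb E|r|+2a^2+O(a^3)$$
then gives $\mathbb Er^2\asymp a$. For $k=0,1$, the identity $\mathbb Ep^kr=\mathbb Ep^k(br-a\xi)R^{k+1}$ gives
$$a|\mathbb Ep^kr|\le C\,\mathbb E\{p^k|r|(ap+a^2)\}+Ca^2\,\mathbb Ep^k=O(a^{k+2}).$$
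Thus $q\to1$ in $L^2$, $r_{12}\to0$, $r_{23}\to0$ and $r_{13}\to2^{-1/2}$.

As $\sup a\to0$, every horizontal $v$ therefore satisfies $\|\mathsf Q_3v\|^2\le\frac12\|\mathsf Q_1v\|^2+o(1)\|v\|^2$. Hence $\chi\le\frac12+o(1)$.

*The limit $a\to1$.* Take $\mu=1$. The series for $h$ has geometrically decaying fractional moments, uniformly in $a$ near one. So $h$ converges in probability to the stationary solution of $h'=1+h\zeta^2$, which has infinite mean. For that solution, the event $\zeta^2\le1/h$ gives $\mathbb E(h/h')^2\ge c\,\mathbb Eh^{3/2}=\infty$. Since $q'\ge aR$, Fatou's lemma shows that $\omega:=1/\|q\|_{L^2}\to0$.

On the other hand, $q_i\le\sum_{k\ge0}b^k\prod_{j=1}^{k+1}(a\zeta_{i-j}^2)^{-1}$, so $\mathbb Eq^{1/4}$ stays bounded. Hence $\omega q\to0$ in probability, and also in $L^1$ because its $L^2$ norm is one.

From $\omega r=\omega q-\omega(1-p)$ we obtain $\|\omega r\|_{L^2}=1+o(\omega)$, and then
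$$r_{23}=1+o(\omega),\qquad r_{13}=\omega\frac{\mathbb Epq}{\|p\|_{L^2}},\qquad r_{13}-r_{12}=\omega\frac{\mathbb Ep(1-p)}{\|p\|_{L^2}}+o(\omega).$$
The limit of $p$ lies in $(0,1)$, and the limit of $R$ is positive. So both expectations are bounded away from zero. Condition (3.2) thus holds with a margin of at least $c\omega$.

*The one-sided prior.* Restore the original sign of $e_2$, so that the direction $e_2+e_3$ changes $a$ alone. In Section 5.4.3, subtract
$$2t\|\beta\|_\infty\|\psi\|_\infty(e_2+e_3)$$
from the approximant in the alternative model. By (5.1), its third coordinate is now nonpositive for large $n$. The added constant is asymptotically orthogonal to the oscillating error. By (5.10), the argument of Section 5.4.3 applies wherever
$$\|\mathsf Q_3v\|^2-4\|\beta\|_\infty^2\|\psi\|_\infty^2\|e_2+e_3\|^2>\Gamma(v).$$
For fixed $v$ this is an open condition on $f$.

At a constant truth, take $v=\hat e_1-\hat e_2$. We have just shown that $\|\mathsf Q_3v\|^2-\Gamma(v)\ge c\omega$. The subtracted term is $O(\omega^2)$, because $|\beta|\le2/\|e_3\|$ and $\|e_2+e_3\|/\|e_3\|=\omega\|1-p\|_{L^2}$. The condition therefore holds for $a$ close to one. ∎

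### 5.6 Proof of Theorem 4

Restriction (3.3) excludes Case 3 of Section 5.4.2, so (5.11) holds without any assumption on $\chi$. Models with $J_3=0$ are still allowed, which gives (3.1). Models with three equal levels are also allowed, which gives consistency under the alternative. This proves (i).

The one-sided marginal likelihood is at most a constant times the two-sided one. This gives the first assertion of (ii).

For the power, suppose $f_3=a+b-1\le0$. Let $J^0=(J_1,J_2,-2)$ minimize $\Phi$ among null models, and put $V^0=V_{J^0}$.

Suppose first that $F(J^0)>\Lambda$. Then $\int e^\ell d\Pi_0\le e^{-\Lambda/2}$. Approximate all three curves at a common level with $2^l\asymp n^{1/5}$, and lower the third approximant by $C4^{-l}$ to make it nonpositive. By (5.10), the alternative integral is at least $e^{-o(\Lambda)}$, so the Bayes factor diverges.

Now suppose $F(J^0)\le\Lambda$, so that the additive errors in (5.7) are negligible. Put $w=(1-\mathsf P_{V^0})e_3$. The bound (5.12) holds with $\Delta=0$. The projections of $y$ and of $\mathsf Q_{12}y$ onto a horizontal space agree. So Lemma 2, applied to $\mathsf Q_{12}y$, gives
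$$|\langle\mathsf Q_{12}y,w\rangle|\le C\sqrt{\log n}.$$
By (5.8), the same bound holds for $\langle Z,w\rangle$.

Let $\iota(u)\ge c$ be the squared Fisher length of $(1-\mathsf Q_{12})e_3$ at time $u$. Then
$$\langle(1-\mathsf Q_{12})y,w\rangle=\sqrt n\int_0^1f_3\,\iota\le-cC_*\sqrt{\log n}.$$
Hence $\langle Y,w\rangle\le-(cC_*-C)\sqrt{\log n}$.

For $\varphi\in S_0$, put $w_\varphi=(1-\mathsf P_{V^0})(\varphi e_3)$. Integrate out the first two curves in (5.7). The one-sided contribution of the model $(J_1,J_2,0)$ is, up to a negligible error, at least
$$c\,e^{-\Phi(J^0)}\int_{\varphi\le0}\exp\Big\{\sqrt n\langle Y,w_\varphi\rangle-\frac n2\|w_\varphi\|^2\Big\}\,d\theta .$$
Restrict the $d$ coefficients of $\varphi$ to lie within $n^{-1/2}$ of $-\sqrt{\log n/n}$. On this cube $\varphi\le0$ and $n\|w_\varphi\|^2\le C\log n$. By Jensen's inequality and the symmetry of the cube, the integral is at least
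$$n^{-d/2}\exp\{(cC_*-C)\log n\}.$$
The null integral is at most $C\log^2n\;e^{-\Phi(J^0)}$. For large $C_*$ the Bayes factor therefore diverges, uniformly over the class.

Finally, let $f$ be a constant integrated truth, and let $g=f-t_ne_3$ with $0<t_n=o(n^{-1/2})$. Here $z=0$ and $\langle Z,e_3\rangle=O_P(1)$, so Proposition 1(b) gives $\ell(g)\to0$ in probability. Since $\mathbb Ee^{\ell(g)}=1$, the total variation distance between $\mathbb P_g$ and $\mathbb P_f$ tends to zero. No test separates them. ∎
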